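# The Resolution of Finite Anchor Designs for Euclidean Profile Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile causal effect $\Delta(\omega,t)$ of Song and Zhang compares the probabilities that two potential outcomes fall in the ball with center $\omega$ and radius $t$. Their confidence bands cover finitely many anchors. Other anchors are reached through a covering bound, whose cost is exponential in the dimension. We determine how far this step can be improved for outcomes in the unit ball of $\mathbb R^D$ whose distances to points of that ball have densities at most a fixed constant $L\ge8$. The rates are sharp up to factors independent of $D$. For $D^2\le K\le e^D$, a design of $K$ Gaussian anchors, not confined to the ball, captures the largest effect with additive error of order $(\log K)^{-1/2}$, and no design does better. In the same range, if all contrasts at the anchors are at most $\delta$ in absolute value, the largest effect that an optimal design leaves possible has order

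$$\delta+\Big[\log K\cdot\min\Big\{\log K,\ \log\Big(2+\frac1{\delta\sqrt{\log K}}\Big)\Big\}\Big]^{-1/2}.$$

Finally, for all $D,K\ge2$, any $K$ anchors are exactly blind, at every radius, to an effect of order $1/\{(D-1)(K^{1/(D-1)}-1)\}$. This order is optimal whenever $K\ge D^2$.

## 1 Introduction

A treatment that acts on a connectivity matrix or a weighted network can change the outcome law in many directions. Under the log-Euclidean or Frobenius metric, such outcomes lie in a Euclidean space of very large dimension. An analysis based on distances to a few reference objects sees only part of the change, and its conclusions depend on how much can remain unseen.

Song and Zhang [1] describe such changes by the *profile causal effect*

$$\Delta(\omega,t)=\Pr\{|Y(1)-\omega|\le t\}-\Pr\{|Y(0)-\omega|\le t\},$$

written here for the Euclidean metric. Their Theorem 5.3 gives simultaneous bands over all radii $t$ at $K$ fixed anchors $\omega$.

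Two further results in [1] concern the remaining anchors. Proposition D.2 exhibits different laws with identical profiles at two anchors. Proposition E.4 assumes that distances have densities at most $L$, and shows that anchors with covering radius $\rho$ miss at most $2L\rho$ of the largest effect. In the unit ball of $\mathbb R^D$, volume forces $\rho\ge K^{-1/D}$. The guarantee is therefore empty unless $K$ is exponential in $D$.

We replace covering by matching upper and lower bounds, under the same assumption with $L\ge8$ fixed. There are three main results.

(i) **Approximation without covering.** Accuracy $\varepsilon$ is achieved by $D\exp\{O(\varepsilon^{-2})\}$ Gaussian anchors, through an explicit interpolation formula. The exponent $\varepsilon^{-2}$ is optimal for $\varepsilon\ge D^{-1/2}$. Anchors inside the outcome ball cannot give this guarantee.

(ii) **The trade-off between anchors and precision.** For $D^2\le K\le e^D$ and every tolerance $\delta\in[0,1]$, we find the order of the largest effect hidden from an optimal design.

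(iii) **Exact blindness.** For any $K$ anchors we construct two admissible laws with identical complete profiles at all of them. For $K\ge D^2$, the effect they hide has optimal order, uniformly in $K$ and $D$.

## 2 Related Work

**Distance profiles.** Dubey, Chen and Müller [2] develop distance profiles for random objects and study identification from the full anchor family. The causal estimand, the anti-concentration assumption and the design question are those of [1].

**Tomography and radial approximation.** Agranovsky and Quinto [3] classify the planar sets of centers whose circular means determine compactly supported functions. No finite set does so. We borrow from that literature a harmonic-polynomial argument that goes back to Lin and Pinkus. Khalfin and Klebanov [4] bound the distance between laws with finitely many equal linear marginals.

The closest quantitative result is due to Maiorov [5]: sums of $K$ radial functions approximate a Sobolev class of order $r$ in $L^2$ at rate $K^{-r/(D-1)}$, for fixed $D$. The exponent $1/(D-1)$ and the idea of counting polynomial constraints thus have precedents. Here the error is the probability of a single ball, both laws must be anti-concentrated, and the constants must not depend on $D$. To our knowledge, the dimension-uniform rates and the trade-off with precision are new.

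**Projections.** Quantitative Cramér–Wold theorems compare laws through their linear projections, along all directions [6, 7] or a restricted set [8]. Briend, Lugosi and Oliveira [9] show that approximating Tukey depth can require exponentially many random directions. We optimize over finite sets of centers and ask what they reveal about the other centers.

**Techniques.** The Gaussian design uses importance sampling [10]. Its cost parallels the $O(\varepsilon^{-2})$ bits that suffice to communicate an inner product with shared randomness [11]. The logarithmic gain from precision is that of Gaussian deconvolution [12], although our noise level depends on the unknown distance. The lower bounds use Fourier averaging as in discrepancy theory [13] and a hidden direction as in [14].

## 3 Preliminaries

Let $\Omega$ be the closed unit ball of $\mathbb R^D$, with $D\ge2$, and let $L\ge8$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. For an integer $K\ge2$, write $k=\log K$.

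**Definition 3.1 (Admissible pairs).** Laws $P_0,P_1$ of $Y(0),Y(1)$ on $\Omega$ are *admissible* if, under each, the distance to every $\omega\in\Omega$ has a density bounded by $L$.

This is Assumption E.3 of [1] with anchor domain $\Omega$. We write $\nu=P_1-P_0$. A *design* is a nonempty set $\mathcal A\subset\mathbb R^D$ of at most $K$ anchors. For any set $\mathcal S\subset\mathbb R^D$, let

$$\|\Delta\|_{\mathcal S}=\sup_{\omega\in\mathcal S}\ \sup_{t\ge0}|\Delta(\omega,t)|.$$

**Definition 3.2 (Hidden effect).** The hidden effect of a design at tolerance $\delta$ is

$$\beta(\mathcal A,\delta)=\sup\{\|\Delta\|_\Omega:\ (P_0,P_1)\text{ admissible},\ \|\Delta\|_{\mathcal A}\le\delta\}.$$

Thus $\beta(\mathcal A,\delta)$ is the best bound on the whole effect map that follows from the bound $\delta$ at the anchors.

## 4 Resolution of Anchor Designs

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

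### 4.1 Approximation without Covering

For $K\ge55D$, the *Gaussian design* consists of independent anchors

$$a_1,\dots,a_K\sim N(0,\sigma^2I_D),\qquad \sigma^2=\frac4{\log(K/D)}.$$

**Theorem 4.1 (Optimal additive approximation).**

(a) *Let $K\ge55D$. On an event $\mathcal E$ of probability at least $1-e^{-2D}$, the Gaussian design has the following property. There are weights $w_j(\omega)\ge0$, not depending on the laws, such that for every admissible pair, every $\omega\in\Omega$ and every $t\ge0$,*

$$\Big|\Delta(\omega,t)-\sum_{j=1}^Kw_j(\omega)\,\Delta\Big(a_j,\sqrt{t^2+|\omega-a_j|^2}\Big)\Big|\le\frac{CL}{\sqrt{\log(K/D)}}.$$

*Moreover, $\|\Delta\|_\Omega\le\|\Delta\|_{\mathcal A}+CL/\sqrt{\log(K/D)}$.*

(b) *Let $2\le K\le e^D$. For every design, some admissible pair has $\|\Delta\|_\Omega\ge\|\Delta\|_{\mathcal A}+c/\sqrt{\log K}$.*

The Gaussian anchors have norm about $\sigma\sqrt D$, so they lie far outside $\Omega$ when $\log K\ll D$. Leaving $\Omega$ is necessary.

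**Example 4.2 (Anchors inside the outcome ball).** Let $D\ge3$ and $\mathcal A\subset\Omega$. For a uniform unit vector $v$ and $a\in\Omega$, the spherical cap bound gives $\Pr\{\langle v,a\rangle\ge u\}\le e^{-Du^2/2}$. Hence some $v$ has $|\langle v,a\rangle|\le\sqrt{2\log(3K)/D}$ for all $a\in\mathcal A$.

Let $U$ be uniform on a centered two-dimensional disc of radius $\sqrt3/2$ orthogonal to $v$. Set $Y(1)=U+v/2$ and $Y(0)=U-v/2$. Every squared distance has density at most $4/3$, so the pair is admissible. The two squared distances to $a$ differ by the constant $2\langle v,a\rangle$. Therefore

$$\Delta(v,1)=1,\qquad \|\Delta\|_{\mathcal A}\le4\sqrt{\log(3K)/D}.$$

### 4.2 Anchors and Precision

Precise information at the anchors can exclude effects below the error in Theorem 4.1. Define

$$\ell_*=\min\Big\{k,\ \log\Big(2+\frac1{\delta\sqrt k}\Big)\Big\},\qquad \varepsilon(K,\delta)=\delta+\frac1{\sqrt{k\,\ell_*}},$$

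with $\ell_*=k$ when $\delta=0$.

**Theorem 4.3 (Sharp trade-off).** *If $D^2\le K\le e^D$ and $0\le\delta\le1$, then*

$$c\,\varepsilon(K,\delta)\le\inf_{\mathcal A}\beta(\mathcal A,\delta)\le CL\,\varepsilon(K,\delta).$$

*When also $K\ge55D$, the Gaussian design attains the upper bound on $\mathcal E$ for all $\delta$ simultaneously.*

There are three regimes. For $\delta\ge k^{-1/2}$, finitely many anchors cost only a constant factor. Below that level, precision helps only through the square root of a logarithm. Once $\delta\le1/K$, further precision does not change the order, which is $1/\log K$.

### 4.3 Exact Blindness

Let $\Lambda(K,D)=(D-1)\,(K^{1/(D-1)}-1)$.

**Theorem 4.4 (Largest invisible effect).**

(a) *For all $D,K\ge2$ and every design, some admissible pair satisfies*

$$\Delta(a,t)=0\quad\text{for all }a\in\mathcal A,\ t\ge0,\qquad \|\Delta\|_\Omega\ge\frac c{\Lambda(K,D)}.$$

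(b) *If $K\ge D^2$, some design $\mathcal A\subset\Omega$ has $\beta(\mathcal A,0)\le CL/\Lambda(K,D)$.*

For fixed $D$, the rate is $K^{-1/(D-1)}$, compared with $K^{-1/D}$ from covering. At $K=2^D$ with $D\ge4$, it is $1/D$, while the covering bound is still empty.

### 4.4 Design and Interpretation

Theorem 5.3 of [1] can be applied with ambient metric space $\mathbb R^D$ and Gaussian anchors. On $\mathcal E$ and on the coverage event, inserting the band endpoints into Theorem 4.1(a) and adding its error term gives a band for all of $\Omega\times[0,\infty)$. Nuisance functions are needed only at the $K$ anchors. Conversely, a band that contains $[-\delta,\delta]$ at every covered coordinate cannot certify a bound on $\|\Delta\|_\Omega$ smaller than $\beta(\mathcal A,\delta)$.

For a finite-sample statement, consider a randomized experiment with $n$ independent units in each arm. Let $\hat\Delta$ be the difference of the empirical profiles and put $\tau_n=\sqrt{2\log(80K)/n}$. Consider the max test that rejects when $\|\hat\Delta\|_{\mathcal A}>2\tau_n$.

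**Corollary 4.5 (Detection boundary of this test).** *Let $\max(D^2,55D)\le K\le e^D$ and $n\ge30k^4$, and set*

$$\varepsilon_n=\{\log K\cdot\log\min(K,n)\}^{-1/2}.$$

*For every design, some admissible pair with $\|\Delta\|_\Omega\ge c\varepsilon_n$ gives rejection probability at most $0.05$. For the Gaussian design on $\mathcal E$, every admissible pair with $\|\Delta\|_\Omega\ge CL\varepsilon_n$ gives rejection probability at least $0.95$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\|\hat\Delta-\Delta\|_{\mathcal A}\le\tau_n$ with probability at least $1-4Ke^{-n\tau_n^2/2}=0.95$. On this event the test accepts if $\|\Delta\|_{\mathcal A}\le\tau_n$ and rejects if $\|\Delta\|_{\mathcal A}>3\tau_n$. For $\delta\in\{\tau_n,3\tau_n\}$ we have $\delta\le1$ and $n^{1/4}/9\le1/(\delta\sqrt k)\le\sqrt n$. Thus $\varepsilon(K,\delta)$ has order $\varepsilon_n$, and Theorem 4.3 applies. ∎

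## 5 Discussion and Limitations

Covering radius does not govern the resolution of a Euclidean anchor design. Polynomially many anchors in $D$ achieve any fixed accuracy. In high dimension, however, no design avoids an exponential cost in the inverse accuracy.

The upper and lower bounds differ by a factor of order $L$, and we have not determined the best dependence on $L$. The upper bounds can be empty when distances concentrate so strongly that $L$ grows with $D$. The sharp rate for $K>e^D$ and $\delta>0$ is also left open. The designs of Theorem 4.4(b) concern exact equality, and we make no stability claim for them.

The lower bounds select the laws after the design is fixed. They limit what the contrasts at any realized set of anchors can certify. They do not limit tests that use the raw outcomes in other ways, and they do not show that pilot-selected anchors fail for a given law.

## References

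1. Z. Song and Z. Zhang. Causal inference in metric spaces via distance profiles. arXiv:2610.33491, 2026.
2. P. Dubey, Y. Chen and H.-G. Müller. Metric statistics: exploration and inference for random objects with distance profiles. *Ann. Statist.* 52, 2024.
3. M. Agranovsky and E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139, 1996.
4. L. A. Khalfin and L. B. Klebanov. A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. *Ann. Probab.* 22, 1994.
5. V. Maiorov. On best approximation of classes by radial functions. *J. Approx. Theory* 120, 2003.
6. S. G. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.
7. J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
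8. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.
9. S. Briend, G. Lugosi and R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657, 2023.
10. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
11. I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
12. R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83, 1988.
13. J. Beck. Irregularities of distribution. I. *Acta Math.* 159, 1987.
14. I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

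## A Proofs of the Upper Bounds

Fix an admissible pair and $\omega\in\Omega$. Put $H(t)=\Delta(\omega,t)$, extended by zero to $t<0$. Then $|H'|\le L$, and $H$ vanishes outside $(0,2)$. For $\sigma>0$ and a standard normal variable $\xi$, define

$$\Gamma(s)=\int\Pr\{r^2+2\sigma r\xi\le s\}\,dH(r),\qquad \gamma=\sup_{s\ge0}|\Gamma(s)|.$$

Solving the quadratic inequality for $r$ gives $\Gamma(u^2)=\mathbb E\,H(\sqrt{u^2+\sigma^2\xi^2}-\sigma\xi)$. With $H_\sigma(u)=\mathbb E\,H(u-\sigma\xi)$, it follows that for $u,s,s'\ge0$,

$$|\Gamma(u^2)-H(u)|\le2L\sigma,\qquad |\Gamma(u^2)-H_\sigma(u)|\le\frac{L\sigma^2}{2u},\qquad |\Gamma(s)-\Gamma(s')|\le L|s-s'|^{1/2}.\tag{1}$$

### A.1 Gaussian Anchors

**Lemma A.1 (Reweighting).** *Let $R=K/D\ge55$. On an event $\mathcal E$ of probability at least $1-e^{-2D}$, the Gaussian design admits weights $w_j(\omega)\ge0$ with $\sum_jw_j(\omega)\le1+CR^{-1/8}$ and*

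$$\Big|\Gamma(s)-\sum_jw_j(\omega)\Delta\Big(a_j,\sqrt{s+|\omega-a_j|^2}\Big)\Big|\le CR^{-1/8}\tag{2}$$

*for all admissible pairs, $\omega\in\Omega$ and $s\ge0$. In particular, $\gamma\le\|\Delta\|_{\mathcal A}+CR^{-1/8}$.*

*Proof.* Count $\emptyset$ and $\mathbb R^D$ as halfspaces. Intersections of two halfspaces have VC dimension at most $CD$. The expected uniform error of the empirical measure of the anchors over this class is therefore at most $C\sqrt{D/K}$ [15, Section 8.3]. By the bounded differences inequality, the error is at most $CR^{-1/2}$ with probability at least $1-e^{-2D}$. Call this event $\mathcal E$.

The likelihood ratio of $N(\omega,\sigma^2I)$ to $N(0,\sigma^2I)$ is

$$W(a)=\exp\{(\langle a,\omega\rangle-|\omega|^2/2)/\sigma^2\}.$$

Its superlevel sets are halfspaces, and $\mathbb EW^2\le e^{1/\sigma^2}=R^{1/4}$. Set $T=R^{3/8}$ and $w_j(\omega)=\min\{W(a_j),T\}/K$. Since $\min(W,T)=\int_0^T\mathbf 1\{W>u\}\,du$, every halfspace $E$ satisfies

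$$\Big|\sum_jw_j(\omega)\mathbf 1_E(a_j)-N(\omega,\sigma^2I)(E)\Big|\le CTR^{-1/2}+\frac{\mathbb EW^2}{T}\le CR^{-1/8}.$$

Taking $E=\mathbb R^D$ bounds the sum of the weights. Next take the halfspace $E=\{a:|x-a|^2\le s+|\omega-a|^2\}$. Its $N(\omega,\sigma^2I)$ probability is $\Pr\{r^2+2\sigma r\xi\le s\}$ with $r=|x-\omega|$. Integrating in $x$ against $\nu$ proves (2). ∎

*Proof of Theorem 4.1(a).* Combine Lemma A.1 at $s=t^2$ with the first inequality in (1), and use $R^{-1/8}\le C\sigma$. ∎

### A.2 Removing the Smoothing

**Lemma A.2 (Deconvolution).** *For every $\sigma>0$ and integer $\ell\ge1$,*

$$\sup_t|H(t)|\le C\big(e^{9\ell}\gamma+L\sigma/\sqrt\ell\big).$$

*Proof.* Put $m=\sqrt\ell/\sigma$. Fix a real Schwartz function $J$ with integral one and Fourier transform supported in $[-1,1]$, and write $J_m(v)=mJ(mv)$. For $t\le20/m$, the bound $|H(t)|\le Lt$ suffices. Two ranges remain.

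*Large radii: $t\ge\sigma e^{2\ell}$.* We have $|H-H*J_m|\le CL/m$. Also $H*J_m=H_\sigma*S$, where $\hat S(y)=\hat J(y/m)e^{\sigma^2y^2/2}$. The function $\hat J(y)e^{\ell y^2/2}$ and its second derivative are bounded by $Ce^\ell$. Hence

$$|S(v)|\le\frac{Ce^\ell m}{1+m^2v^2}.$$

By (1), $|H_\sigma(t-v)|\le\gamma+L\sigma^2/t$ for $|v|\le t/2$, and $|H_\sigma|\le\gamma+2L\sigma$ everywhere. Since $\int_{|v|>t/2}|S|\le Ce^\ell\sigma/t$, we obtain

$$|H*J_m(t)|\le Ce^\ell(\gamma+L\sigma^2/t)\le Ce^\ell\gamma+CL\sigma e^{-\ell}.$$

*Intermediate radii: $20/m<t<\sigma e^{2\ell}$.* We first bound a Laplace transform. Let $\tau=r^2/(4\sigma^2)$. The variable $U=(r^2+2\sigma r\xi)/(4\sigma^2)$ has law $N(\tau,\tau)$, whose density is $e^{u-\tau/2}$ times that of $N(0,\tau)$. For complex $z$ and $v^2=1-2z$, this gives

$$e^{-z\tau}=\mathbb E\big[2e^{-U}\cosh(vU)\mathbf 1\{U>0\}\big].$$

Suppose that $b=\operatorname{Re}z>0$ and $(\operatorname{Im}z)^2\le b$. Then $|v|^4\le1+4b^2$, and

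$$1-(\operatorname{Re}v)^2=\frac{1+2b-|v|^2}{2}\ge\frac b{1+2b}.$$

The function of $U$ inside the expectation therefore vanishes at infinity. Its total variation is at most $2+2(1+|v|)/(1-|\operatorname{Re}v|)\le C(b+1/b)$. Integration by parts against $\Gamma$ yields

$$\Big|\int e^{-z\tau}\,dH(r)\Big|\le C(b+1/b)\gamma.\tag{3}$$

We now approximate $\mathbf 1\{r\le t\}$ by such exponentials. Set $x=r^2/t^2$ and $B=mt/20$, and define

$$g=\mathbf 1_{[-1,1]}*J_B,\qquad \chi(x)=\Pr\{\mathrm{Bin}(2\ell,e^{-x/100})\ge\ell\}.$$

For $x\ge0$ we have $|g(x)-\mathbf 1\{x\le1\}|\le C(1+B|x-1|)^{-2}$, and $|x-1|\ge|r-t|/t$. Also $0\le\chi\le1$, and $1-\chi\le4^\ell100^{-\ell}\le e^{-3\ell}$ on $[0,1]$. Consequently,

$$\Big|H(t)-\int g(x)\chi(x)\,dH(r)\Big|\le L(Ct/B+te^{-3\ell})\le CL/m.$$

Expanding the binomial probability gives $\chi(x)=\sum_{j=\ell}^{2\ell}c_je^{-jx/100}$ with $\sum|c_j|\le9^\ell$. The transform $\hat g$ is bounded by $C$ and supported in $[-B,B]$. Thus $g\chi$ is a superposition, with total absolute weight at most $C9^\ell B$, of the functions $e^{-z\tau}$ with

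$$z=\frac{j/100-\mathrm iy}{T},\qquad T=\frac{t^2}{4\sigma^2},\qquad \ell\le j\le2\ell,\quad |y|\le B.$$

Since $B^2=\ell T/100$, each such $z$ satisfies $(\operatorname{Im}z)^2\le b$. Since $100/\ell\le T\le e^{4\ell}$, we have $b+1/b\le Ce^{4\ell}$ and $B\le\sqrt\ell\,e^{2\ell}$. By (3),

$$\Big|\int g\chi\,dH\Big|\le C9^\ell\sqrt\ell\,e^{6\ell}\gamma\le Ce^{9\ell}\gamma.\qquad∎$$

*Proof of the upper bound in Theorem 4.3.* If $D^2\le K<55D$, then $K$ is bounded and $\beta\le1$ suffices. Otherwise $R\ge\sqrt K$. Lemmas A.1 and A.2, with $\ell=\lceil\ell_*/300\rceil$, give

$$\beta(\mathcal A,\delta)\le Ce^{0.03\ell_*}(\delta+K^{-1/16})+\frac{CL}{\sqrt{k\ell_*}}.$$

Because $\ell_*\le k$, we have $e^{0.03\ell_*}K^{-1/16}\le C/k\le C/\sqrt{k\ell_*}$. If $\delta\sqrt k\ge1$, then $\ell_*\le\log3$, so $e^{0.03\ell_*}\delta\le C\delta$. Otherwise $\delta\le3e^{-\ell_*}/\sqrt k$, so $e^{0.03\ell_*}\delta\le C/\sqrt{k\ell_*}$. ∎

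### A.3 Proof of Theorem 4.4(b)

We use two forms of Jackson's theorem [16]. On an interval of length $b$, polynomials of degree $M$ approximate a 1-Lipschitz function uniformly within $Cb/M$. They approximate the indicator of a subinterval in $L^1$ within $Cb/M$.

*Case 1: $K^{1/(D-1)}\ge4e$.* Let $M=\lfloor(D-1)\{K^{1/(D-1)}/(2e)-1\}\rfloor$, so that $M\ge c\Lambda(K,D)$. The harmonic polynomials of degree at most $M$ form a space of dimension at most

$$2\binom{M+D-1}{D-1}\le2\Big(\frac{e(M+D-1)}{D-1}\Big)^{D-1}\le K.$$

Evaluations at points of $\Omega$ span its dual. We can therefore choose a design $\mathcal A\subset\Omega$ on which no nonzero member vanishes identically.

Suppose $\|\Delta\|_{\mathcal A}=0$. The polynomials $Q_j(a)=\int|x-a|^{2j}\,d\nu(x)$ vanish on $\mathcal A$, and $Q_0\equiv0$. Assume that $Q_0,\dots,Q_{j-1}$ vanish identically, where $j\le M$. The Laplacian of $Q_j$ is $2j(2j+D-2)Q_{j-1}=0$. By the binomial theorem, $Q_j(a)=\int(|x|^2-2\langle a,x\rangle)^j\,d\nu$, which has degree at most $j$. Hence $Q_j\equiv0$.

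It follows that the even extension of $H'$ to $[-2,2]$ is orthogonal to all polynomials of degree at most $2M$. Approximating $\mathbf 1_{[-t,t]}$ in $L^1$ gives $|H(t)|\le CL/M$.

*Case 2: $K^{1/(D-1)}<4e$.* Here $\Lambda(K,D)\le4ek$, so we may assume that $K$ exceeds any absolute constant. Let $R=\lfloor K^{1/8}\rfloor$. Choose a realization of the Gaussian design with $RD$ anchors that satisfies Lemma A.1 and has average norm at most $2\sqrt D$. One exists by Markov's inequality.

Replace each $a_j$ by $M_j+1$ distinct points of $\Omega$ on the line $\mathbb Ra_j$, where $M_j=\lceil(1+|a_j|)\sqrt R\,\rceil$. The resulting design $\mathcal A$ has at most $5(RD)^{3/2}\le5K^{15/16}\le K$ points.

Suppose $\|\Delta\|_{\mathcal A}=0$. For $l\le M_j$, the polynomial

$$u\mapsto\int(|x|^2-2u\langle a_j,x\rangle)^l\,d\nu(x)$$

has $M_j+1$ roots, so it vanishes at $u=1$. Thus $\nu$ annihilates all polynomials of degree at most $M_j$ in $|x-a_j|^2$. On $\Omega$, this variable ranges over an interval of length at most $1+4|a_j|$.

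Average (2) over $s\in[s_0,s_0+R^{-1/4}]$. Each contrast becomes the $\nu$-integral of an $R^{1/4}$-Lipschitz function of $|x-a_j|^2$. By Jackson's theorem, its absolute value is at most $CR^{-1/4}$. The last inequality in (1) then gives $\gamma\le CLR^{-1/8}$. Lemma A.2 with $\ell=\lceil(\log R)/100\rceil$ yields $\sup|H|\le CL/\log R\le CL/k$. ∎

## B Proofs of the Lower Bounds

We work in a coordinate subspace $\mathbb R^q$, where

$$q=\min\{D,\max(3,\lceil k\rceil)\}.$$

Then $2\le q\le5k$, and either $q=D$ or $q\ge3$. Let $\mathcal A'$ be the projection of the design onto this subspace.

### B.1 From Oscillating Functions to Admissible Laws

Let $X\sim\mu$, where $\mu$ is $N(0,I_q/(16q))$ conditioned on $|X|\le1/2$. By Markov's inequality, $\mu$ is at most twice the unconditioned law. Its density $w$ is proportional to $e^{-8q|x|^2}$ on its support. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$, and $E_a$ for conditional expectation given $|X-a|$.

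For every $a\in\mathbb R^q$,

$$\text{the density of }|X-a|\text{ at }r\text{ is at most }C\sqrt q\,r^j,\qquad j\in\{0,1,2\},\ j<q.\tag{4}$$

To see this, recall that a noncentral chi law with $q$ degrees of freedom is a mixture of central chi laws with $n\ge q$ degrees. Their densities satisfy $f_n\le C$ and $f_n(r)=rf_{n-1}(r)/\mathbb E\chi_{n-1}$, with $\mathbb E\chi_{n-1}\ge c\sqrt n$. Rescaling gives (4). The case $j=1$ shows that $|X-a|^2$ has density at most $C\sqrt q$.

Fix a real Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in $\{1\le|\lambda|\le2\}$. For $m\ge\sqrt q$, set

$$h_{\omega,s}(x)=\psi\big(m(|x-\omega|^2-s)\big).$$

For $|\omega|\le1$, Gaussian domination gives $\mathbb E\big||X-\omega|^2-|\omega|^2-1/16\big|\le2/\sqrt q$. Let $I_\omega$ be the interval with center $|\omega|^2+1/16$ and length $C_1/\sqrt q$. Let $S$ have density $\psi^2$ and be independent of $X$. For a large absolute constant $C_1$, Markov's inequality gives

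$$\int_{I_\omega}\|h_{\omega,s}\|_\mu^2\,ds=\frac1m\Pr\{|X-\omega|^2-S/m\in I_\omega\}\ge\frac3{4m}.\tag{5}$$

**Lemma B.1 (Transfer to probability laws).** *Let $m\ge\sqrt q$, $|\omega|\le1$ and $c_1>0$. Suppose that a real function $p$ satisfies*

$$\int p\,d\mu=0,\qquad \|p\|_\mu\le1,\qquad \langle p,h_{\omega,s}\rangle_\mu\ge c_1(\sqrt q/m)^{1/2}.$$

*Then some admissible pair satisfies*

$$\|\Delta\|_\Omega\ge\frac{c_2}m,\qquad \|\Delta\|_{\mathcal A}\le(m\sqrt q)^{-1/2}\max_{a\in\mathcal A'}\|E_ap\|_\mu,$$

*where $c_2>0$ depends only on $c_1$.*

*Proof.* Let $\kappa$ be the law of $Z=(\theta\sqrt q/m)X'$, where $X'$ is an independent copy of $X$ and $\theta\in(0,1]$ is chosen below. Let $Q$ be uniform on the unit disc of a coordinate plane. For a small absolute $c\le1$, put $\alpha=c\{\theta/(m\sqrt q)\}^{1/2}$ and $b=1-\alpha\int p_+\,d\mu$. Define probability laws on $\Omega$ by

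$$P_1=\alpha(p_+\mu)*\kappa+bQ,\qquad P_0=\alpha(p_-\mu)*\kappa+bQ.$$

*Admissibility.* Under $Q$, squared distances have density at most one. Distances to points of $\Omega$ thus have density at most four.

Let $f(\rho,r)$ be the density at $r$ of $|y+Z|$ when $|y|=\rho$. By (4), $f\le Cm/\theta$. For $a\in\mathbb R^q$, the integral $\int f(|x-a|,r)\,d\mu(x)$ is the density of $|X+Z-a|$, which obeys (4) by conditioning on $Z$. The Cauchy–Schwarz inequality now bounds the density of the distance to $a$ under $(|p|\mu)*\kappa$:

$$\int f(|x-a|,r)|p(x)|\,d\mu(x)\le C(m\sqrt q\,r^j/\theta)^{1/2}.$$

If $q=D$, use $j=0$. Otherwise use $j=2$. The distance to a point $(a,a^\perp)\in\Omega$ is $t=(r^2+|a^\perp|^2)^{1/2}$, and changing variables multiplies the density by $t/r\le2/r$. In both cases the choice of $\alpha$ makes this contribution at most one. The pair is admissible.

*The effect at the anchors.* A ball centered at $(a,a^\perp)$ meets $\mathbb R^q$ in a ball centered at $a$, or not at all. Since $\kappa$ is rotation invariant, its $\nu$-measure is $\alpha\int\varphi(|x-a|)p(x)\,d\mu$ for some $0\le\varphi\le1$. This is at most $\alpha\|E_ap\|_\mu$ in absolute value.

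*The effect at $\omega$.* Put $z_0=\theta^2q/(16m^2)$ and $\eta=3|Z_1|+\big||Z|^2-z_0\big|$. Gaussian domination gives $\mathbb E\eta\le4\theta/m$. For $x$ in the support of $\mu$, the variable $|x+Z-\omega|^2-|x-\omega|^2-z_0$ has the law of $2|x-\omega|Z_1+|Z|^2-z_0$, whose absolute value is at most $\eta$. Therefore

$$|\mathbb E\,h_{\omega,s+z_0}(x+Z)-h_{\omega,s}(x)|\le\mathbb E\int_{|u|\le\eta}m\big|\psi'\big(m(|x-\omega|^2-s+u)\big)\big|\,du.$$

Since $|X-\omega|^2$ has density at most $C\sqrt q$, Minkowski's inequality bounds the $L^2(\mu)$ norm of the right side by $C\theta(\sqrt q/m)^{1/2}$. Choose $\theta$ with $C\theta\le c_1/2$. Then

$$\int h_{\omega,s+z_0}\,d\nu\ge\frac{\alpha c_1}2(\sqrt q/m)^{1/2}=\frac{cc_1\sqrt\theta}{2m}.$$

By integration by parts, the left side is at most $\|\psi'\|_{L^1}\sup_t|\Delta(\omega,t)|$. ∎

### B.2 Exactly Invisible Effects

A complete profile imposes infinitely many constraints. On polynomial perturbations of $\mu$, few of them are independent.

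**Lemma B.2 (Constraints imposed by one anchor).** *On polynomials of degree at most $M$, the map $E_a$ has rank at most $3(M+1)$.*

*Proof.* Averaging a polynomial over the orthogonal maps that fix $a$ does not change its image under $E_a$. If $a=0$, the average is a polynomial in $|x|^2$, and the claim follows. Otherwise it is a polynomial of total degree at most $M$ in $u=|x|^2$ and $y=|x-a|^2$.

Put $v=\langle a,x-a\rangle=(u-y-|a|^2)/2$, and consider the vector field $F=ya-v(x-a)$. Direct calculation gives

$$F\cdot\nabla y=0,\qquad F\cdot\nabla u=2y|a|^2-2v^2,\qquad \operatorname{div}F=(1-q)v.$$

Let $g=(1/4-u)u^jy^l$, which vanishes on the boundary of the support of $\mu$. By the divergence theorem, the polynomial

$$w^{-1}\operatorname{div}(gwF)=(\partial_ug-8qg)(2y|a|^2-2v^2)+(1-q)vg$$

is orthogonal in $L^2(\mu)$ to every smooth function of $y$. It is therefore annihilated by $E_a$. It equals $-4q\,u^{j+3}y^l$ plus terms of lower degree in $u$ and total degree at most $j+l+3$. By induction on the degree in $u$, the range in question lies in the span of the images of $u^jy^l$ with $j\le2$ and $l\le M$. ∎

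**Lemma B.3 (Near-orthogonality of the test functions).** *If $\|g\|_\mu=1$ and $\omega$ is uniform on the unit ball of $\mathbb R^q$, then*

$$\mathbb E_\omega\int_{\mathbb R}\langle g,h_{\omega,s}\rangle_\mu^2\,ds\le\frac2m\Big(\frac{\pi q}m\Big)^q.$$

*Proof.* Write $\psi_m=\psi(m\,\cdot)$ and $G(\lambda,\omega)=\int g(x)w(x)e^{\mathrm i\lambda|x-\omega|^2}dx$. Plancherel's identity in $s$ gives

$$\int\langle g,h_{\omega,s}\rangle_\mu^2\,ds=\frac1{2\pi}\int|\hat\psi_m(\lambda)|^2|G(\lambda,\omega)|^2\,d\lambda.$$

Up to a factor of modulus one, $G(\lambda,\omega)$ is the Fourier transform of $gwe^{\mathrm i\lambda|x|^2}$ at $2\lambda\omega$. For $|\lambda|\ge m$, a second application gives

$$\int_{\mathbb R^q}|G(\lambda,\omega)|^2\,d\omega=(\pi/|\lambda|)^q\int g^2w^2\le(\pi/m)^q\max w.$$

Finally, $(2\pi)^{-1}\int|\hat\psi_m|^2=1/m$ and $\max w\le2(8q/\pi)^{q/2}$, while the unit ball has volume at least $(2/\sqrt q)^q$. ∎

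*Proof of Theorem 4.4(a).* Let $m=C_0qK^{1/(q-1)}$ for a large absolute constant $C_0$. Let $\mathcal P$ be the space of real polynomials of degree at most $26m$, and put

$$\mathcal N=\{p\in\mathcal P:E_ap=0\text{ for all }a\in\mathcal A'\}.$$

By Lemma B.2, its orthogonal complement $\mathcal V$ in $\mathcal P$ has dimension at most $81mK$. With $\Pi$ denoting orthogonal projection in $L^2(\mu)$,

$$\|h_{\omega,s}\|_\mu^2=\|\Pi_{\mathcal N}h_{\omega,s}\|_\mu^2+\|\Pi_{\mathcal V}h_{\omega,s}\|_\mu^2+\operatorname{dist}(h_{\omega,s},\mathcal P)^2.$$

Integrate over $s\in I_\omega$ and average over $\omega$ in the unit ball. By (5), the left side contributes at least $3/(4m)$.

Apply Lemma B.3 to an orthonormal basis of $\mathcal V$. For large $C_0$, the second term contributes at most

$$162K\Big(\frac{\pi q}m\Big)^q=\frac{162\pi q}m\Big(\frac\pi{C_0}\Big)^{q-1}\le\frac1{4m}.$$

For the third term, note that $|x-\omega|^2\in[0,9/4]$ and that the $n$th derivative of $\psi_m$ is bounded by $C(2m)^n$. Taylor expansion about $9/8$, with $n=\lceil13m\rceil$ terms, gives

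$$\operatorname{dist}(h_{\omega,s},\mathcal P)\le C(9m/4)^n/n!\le C2^{-13m}.$$

This term also contributes at most $1/(4m)$ for large $C_0$.

Hence some $(\omega,s)$ has $\|\Pi_{\mathcal N}h_{\omega,s}\|_\mu^2\ge\sqrt q/(4C_1m)$. Let $p$ be this projection, normalized to unit norm. It has mean zero because $E_ap=0$. Lemma B.1 gives an admissible pair with $\|\Delta\|_{\mathcal A}=0$ and $\|\Delta\|_\Omega\ge c/m$.

It remains to compare $m$ with $\Lambda(K,D)$. If $k\le q$, then $m\le C_0e^2q\le Ck\le C\Lambda(K,D)$. If $k>q$, then $q=D$ and $K^{1/(D-1)}\ge e$, so again $m\le C\Lambda(K,D)$. ∎

### B.3 Attenuated Effects

**Proposition B.4 (Exponential attenuation).** *There is an absolute constant $C_2$ with the following property. For $2\le K\le e^D$, every design and every real $\ell\ge C_2$, some admissible pair satisfies*

$$\|\Delta\|_\Omega\ge\frac c{\sqrt{k\min(k,\ell)}},\qquad \|\Delta\|_{\mathcal A}\le\frac{Ce^{-\ell/1024}}{\sqrt k}.$$

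*Proof.* Here $k\le q\le5k$. If $\ell>q$, the exactly invisible pair constructed above has $\|\Delta\|_\Omega\ge c/k$ and suffices. Assume $\ell\le q$ and put $m=\sqrt{\ell q}$.

For each $a\in\mathcal A'$, choose a line through the origin that contains $a$. The distance from a uniform unit vector to a fixed such line has density proportional to $r^{q-2}(1-r^2)^{-1/2}$. It is therefore at most $1/8$ with probability at most $8^{1-q}$. Since $K8^{1-q}\le e^q8^{1-q}<1$, some unit vector $\omega$ is farther than $1/8$ from all the lines.

Fix $a$, and let $O,O'$ be independent uniform orthogonal maps fixing its line pointwise. Let $f(x)=e^{\mathrm i\lambda|x-\omega|^2}$ and $\bar f(x)=\mathbb Ef(Ox)$. Then $E_af=E_a\bar f$. Dominating $\mu$ by twice the Gaussian law gives

$$\|E_af\|_\mu^2\le\|\bar f\|_\mu^2\le2\,\mathbb E\exp\Big(-\frac{\lambda^2|O\omega-O'\omega|^2}{8q}\Big).$$

By the spherical cap bound in the orthogonal complement of the line, $|O\omega-O'\omega|\ge1/8$ except with probability at most $e^{-(q-1)/8}$. For $|\lambda|\ge m$, the right side is thus at most $4e^{-\ell/512}$. Fourier inversion of $\psi$ now gives, for every $s$,

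$$\Big|\int h_{\omega,s}\,d\mu\Big|\le\|E_ah_{\omega,s}\|_\mu\le Ce^{-\ell/1024}.$$

By (5), we can choose $s$ so that $h=h_{\omega,s}$ has $\|h\|_\mu^2\ge c\sqrt q/m=c/\sqrt\ell$. Set $p=(h-\int h\,d\mu)/\|h\|_\mu$. For large $C_2$ we have $\langle p,h\rangle_\mu\ge\|h\|_\mu/2$, and also $\|E_ap\|_\mu\le C\ell^{1/4}e^{-\ell/1024}$. Lemma B.1 proves the claim, because $m\sqrt q=q\sqrt\ell$. ∎

*Proof of Theorem 4.1(b).* Take $\ell$ in Proposition B.4 to be a sufficiently large absolute constant. ∎

*Proof of the lower bound in Theorem 4.3.* For $\delta=0$, the exactly invisible pair gives $\beta(\mathcal A,0)\ge c/k$. For $\delta>0$, apply Proposition B.4 with $\ell=C_3\log\{2+1/(\delta\sqrt k)\}$. For a large absolute constant $C_3$, the resulting pair has $\|\Delta\|_{\mathcal A}\le\delta$. Hence $\beta(\mathcal A,\delta)\ge c/\sqrt{k\ell_*}$.

Finally, split a planar unit disc at radius $1/\sqrt2$, and let $Q_{\rm in}$ and $Q_{\rm out}$ be uniform on the two parts. Their distances to points of $\Omega$ have densities at most $8$. The pair $P_0=Q_{\rm out}$, $P_1=(1-\delta)Q_{\rm out}+\delta Q_{\rm in}$ has $\|\Delta\|_{\mathcal A}\le\delta$ and $\Delta(0,1/\sqrt2)=\delta$. Thus $\beta(\mathcal A,\delta)\ge\delta$, and the two bounds together give $\beta(\mathcal A,\delta)\ge c\,\varepsilon(K,\delta)$. ∎
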